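# Oversleeping is Costly: The Node-averaged Awake Complexity of MIS under Clock Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, Gmyr, and Pandurangan showed that a maximal independent set (MIS) can be computed with each node awake for $O(1)$ rounds on average. Their sleeping model lets a node wake in exactly the round it chooses. We ask what happens when alarms are inexact. Rounds remain synchronous, but a nap set for $s$ rounds may last up to $(1+\rho)s$ rounds. The drift $\rho\in(0,1/2]$ is known, and the error may change from nap to nap.

We show that in the Local model, on $n$-node graphs of maximum degree at most $\Delta$, the expected node-averaged awake complexity of randomized (Monte Carlo) MIS is
$$\Theta\left(1+\frac{\log\min\{\log\Delta,\ \log\log n\}}{\log(1/\rho)}\right).$$
For any fixed positive drift, the complexity on general graphs is therefore $\Theta(\log\log\log n)$.

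The lower bound allows unlimited time. It holds even if the errors are independent and uniform and every awake node is told the true round number. The algorithm takes $O(\log^2 n)$ rounds, tolerates adversarial errors, and needs no outside source of time. In the Congest model we obtain $O(1+\log\log\Delta/\log(1/\rho))$ in $O(\log n)$ rounds, which is optimal among bounds that depend only on $\Delta$ and $\rho$.

## 1 Introduction

The algorithms of Luby [14] and of Alon, Babai, and Itai [1] find an MIS of an $n$-node network in $O(\log n)$ rounds with high probability. Kuhn, Moscibroda, and Wattenhofer [12] proved that
$$\Omega\left(\min\left\{\frac{\log\Delta}{\log\log\Delta},\sqrt{\frac{\log n}{\log\log n}}\right\}\right)$$
rounds are necessary. Balliu, Ghaffari, Kuhn, and Olivetti [3] extended this bound to the *average* finishing time of the nodes. A typical node must thus wait a long time for its answer. Chatterjee, Gmyr, and Pandurangan [5] showed that it can sleep through nearly all of this wait: $O(1)$ awake rounds per node suffice on average.

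### 1.1 Alarm clocks and drift

The algorithm of [5] is recursive. Nodes left out of a recursive call sleep for exactly the duration of that call and meet their neighbors in the following round. A footnote of [5] suggests implementing this with an alarm driven by a synchronized clock. A node that wakes one round late misses the meeting.

Physical clocks drift, so longer naps have larger errors. Coping with this is a recognized cost in duty-cycled wireless networks [10]. We therefore add to the sleeping model the usual assumption of clock synchronization theory: the rate of a clock may vary over time within known bounds (see, e.g., [13]).

### 1.2 Model and Complexity Measures

**Sleeping Model.** The network is a graph $G$, not necessarily connected, with $n\ge16$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. Nodes know $n$ and have unique $O(\log n)$-bit IDs, numbered ports, and private coins. Rounds are synchronous, and all nodes are awake in round 1.

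An awake node sends messages, receives those sent to it in the same round, and computes. Messages to sleeping or terminated nodes are lost. Messages have $O(\log n)$ bits in the Congest model and any size in the Local model.

**Drift.** At the end of an awake round, a node either terminates with its output or sets its alarm to an integer $s\ge0$. It then sleeps for $s+e$ rounds and is awake in the next one. The *lateness* $e$ lies in $\{0,\dots,\lfloor\rho s\rfloor\}$, where $\rho\in(0,1/2]$ is known to the nodes. Setting $s=0$ means staying awake. The model of [5] corresponds to $\rho=0$. We consider two versions.

- Under **adversarial drift**, an adversary who knows all coins chooses each lateness. Nodes are told neither the lateness nor the round number.
- Under **benign drift**, each lateness is drawn independently and uniformly from its range. Every awake node is told the round number.

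An algorithm for adversarial drift also works under benign drift. Our upper bounds are for the first version and our lower bound is for the second.

**Node-averaged Awake Complexity.** Let $A_v$ be the number of rounds in which $v$ is awake. We study the worst case over inputs of $\frac1n\sum_v \mathrm E[A_v]$. "With high probability" (whp) means with probability $1-O(1/n)$, and $\log$ has base 2. Throughout,
$$\tau(x)=1+\frac{\log x}{\log(1/\rho)},\qquad M=\min\{\log\Delta,\ \log\log n\}.$$
Hidden constants never depend on $\rho$.

### 1.3 Constant awake complexity under drift?

Naps with $s<1/\rho$ are exact. A node can therefore keep perfect time by waking once every $\lceil1/\rho\rceil$ rounds. For fixed $\rho$, however, this saves only a constant factor over never sleeping. This leads to our question:

> *Does MIS still have $O(1)$ node-averaged awake complexity when alarms drift? If not, how accurate must they be?*

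An algorithm might avoid exact meetings altogether. For example, a few nodes could stay awake and do the work, while the others collect their answers whenever they happen to wake. A negative answer has to rule this out.

### 1.4 Our Contributions

We show that the node-averaged awake complexity of Monte Carlo MIS in the Local model is $\Theta(\tau(M))$ under either version of drift. In particular, constant complexity is possible there exactly when $1/\rho\ge M^{\Omega(1)}$.

| Result | Model | Alarms | Node-averaged awake complexity | Rounds |
|---|---|---|---|---|
| [5] | Congest | exact | $O(1)$ | $O(\log^{3.41}n)$ |
| [8] | Congest | exact | $O(1)$ | $O(\log n)$ |
| [8] with short naps | Congest | adversarial drift | $O(1+\rho\log n)$ | $O(\log n)$ |
| Theorem 1 | Congest | adversarial drift | $O(\tau(\log\Delta))$ | $O(\log n)$ |
| Theorem 2 | Local | adversarial drift | $O(\tau(M))$ | $O(\log^2n)$ |
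| Theorem 3 | Local | benign drift | $\Omega(\tau(M))$ | unlimited |

Our algorithms are correct whp and do not need to know $\Delta$. The lower bound applies to every algorithm that is correct with probability at least $0.99$. It matches Theorem 1 whenever $\log\Delta\le(\log\log n)^{O(1)}$. For larger degrees we leave a gap in the Congest model.

### 1.5 Comparison with Related Work

Ghaffari and Portmann [8] reduced the round complexity of [5] to $O(\log n)$. Dufoulon, Moses, and Pandurangan [6] obtained $O(\log\log n)$ worst-case awake complexity, and Ghaffari and Portmann [9] combined this with a constant average. All of these algorithms use exact alarms. We know of no earlier bounds for MIS with inexact ones.

Bradonjić, Kohler, and Ostrovsky [4] studied the energy needed to synchronize a single-hop network. For two nodes with an unknown clock offset of at most $d$, the deterministic cost is $\Theta(\sqrt d)$. In their problem the meeting is the goal. For MIS we must first prove that meetings cannot be avoided.

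Dufoulon, Pandurangan, and Robinson [7] prove node-averaged lower bounds, with exact alarms, for problems such as diameter and *maximum* independent set. They too use the difficulty of guessing when a neighbor will wake. Their bounds rest on limited bandwidth, while ours allows unbounded messages.

We borrow several tools. The procedure Prune below and its analysis are adapted from [8, Section 3.2]. Lemma 5 combines the greedy spanner [2] with a sampling argument in the spirit of Karger, Klein, and Tarjan [11]. Our hard graph takes geometrically graded degrees from [12]. From [3] it takes random lifts and clusters with small independence number.

## 2 Challenges and High-level Overview

A node that can look up the time can hit a target $r$ rounds away with $O(\tau(r))$ wake-ups. It takes the longest nap that cannot overshoot, looks up the time, and repeats. Under adversarial drift the time must come from a neighbor that stayed awake. Few nodes can afford to stay awake for long, so only nodes of high degree can rely on having such a neighbor. We therefore let low-degree nodes go first. A node of degree $d$ typically finishes within $\operatorname{poly}(\log d)$ rounds and pays $O(\tau(\log d))$.

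With large messages, nodes of degree above $\operatorname{poly}(\log n)$ can avoid exact meetings. They hand their work to a sparse backbone that never sleeps. The backbone cannot represent every edge, but the edges it misses have a small vertex cover, and that cover can stay awake too.

For the lower bound, we build a graph in which most nodes are paired with a *partner*. Each paired node is either *free* or *crowded*, and the two kinds look alike for $k$ rounds. A free node with a crowded partner almost always has to join the MIS. Two free partners cannot both join. So some information must pass between partners after they can tell their own kinds.

This information has two possible routes. The first is the edge between the partners, but meeting on it that late costs $\Omega(\tau(k))$ wake-ups. The second is a long path around the graph. By the time information could arrive that way, a typical node has lost contact with all its neighbors. One lemma, the *Silence Lemma*, closes both routes.

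## 3 The Drifting MIS Algorithm

We first describe a *plan* that assumes exact alarms, and then show how to follow it under drift. A node is *live* if neither it nor any neighbor has joined the independent set.

> **Prune($\ell$)**, run by a set of live nodes of degree less than $2^\ell$.
>
> 1. There are phases $i=\ell,\ell-1,\dots,0$. Phase $i$ has $32(i+1)^2$ steps. In each of them, each participant is *marked* independently with probability $2^{-i}$. Marks are drawn in advance.
> 2. A participant sleeps until its first marked step. It then stays awake until the call ends.
> 3. Each step has two rounds. In the first, the nodes that have joined during this call say so. In the second, the marked live nodes say so, and those of them that hear nothing join.

The plan has a parameter $\lambda\ge1$. Put $\ell_0=\lceil\rho^{-1/4}\rceil\ge2$ and $\ell_{j+1}=\ell_j^2$. Let $j^*$ be the least $j$ with $\ell_j\ge\lambda$.

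> **DriftingMIS($\lambda$).** After round 1, run epochs $j=0,\dots,j^*$ as follows.
>
> 1. A node is *eligible* if its degree in $G$ is less than $2^{\ell_j}$. Make $\ell_j$ consecutive calls of Prune($\ell_j$), each run by the eligible nodes that are still live. A participant that learns that a neighbor has joined stops at the end of that call.
> 2. In one *closing round*, all nodes that have not stopped are awake. Those that joined in this epoch say so. They and their neighbors then stop.

Let $t_j$ be the closing round of epoch $j$. Let $T\ge t_{j^*}$ be a time limit, to be fixed in each application.

**Keeping time.** Each node $w$ independently draws $Z_w\in\{1,\dots,T\}$ with $\Pr[Z_w\ge t]=1/t^2$ for $t\le T$. It announces $Z_w$ in round 1. It stays awake and broadcasts the round number through round $Z_w$, postponing any nap or termination until then. Let $H_v$ be the largest $Z_w$ among the neighbors of $v$, or $0$ if $v$ has none.

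Each nap of the plan is replaced by the following procedure. In awake rounds that are not part of its plan, a node ignores the plan's messages.

> **Wait($t^*$)**, started in a known round $t$. While $t<t^*$, put $g=t^*-t-1$ and do the following.
>
> - If $t^*\le H_v$, set the alarm to $\lfloor g/(1+\rho)\rfloor$. On waking, read $t$ from a neighbor.
> - Otherwise, set the alarm to $s=\min\{g,\lceil1/\rho\rceil-1\}$. On waking, add $s+1$ to $t$.

## 4 Analysis

Drift is adversarial throughout this section.

### 4.1 Correctness

**Lemma 1.** *Wait($t^*$), started in round $t$, ends with the node awake in round $t^*$ and aware of this. It uses $O(\tau(t^*))$ awake rounds if $t^*\le H_v$, and at most $1+\rho(t^*-t)$ otherwise.*

*Proof.* In the first case a nap lasts at most $g$ rounds. So the node never overshoots, and a timekeeping neighbor is awake whenever it wakes. The new value of $g$ is at most $g-\lfloor g/(1+\rho)\rfloor-1<\rho g$, which gives the bound. In the second case $\rho s<1$, so every nap is exact. Every nap but the last advances the time by $\lceil1/\rho\rceil$. ∎

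The plan is thus followed exactly, whatever the adversary does. Its course depends only on the marks.

**Lemma 2.** *The nodes that join form an independent set. After each closing round, the nodes that have not stopped are exactly the live nodes.*

*Proof.* Assume inductively that all participants are live at the start of a call. A node that joins stays awake for the rest of the call, so every marked node knows whether it is live. Adjacent marked live nodes hear each other. Hence no two neighbors join.

In phase 0 all participants are awake and marked, so a node that joins then has no live participating neighbor. Each participant therefore knows its status when the call ends. Ineligible nodes learn theirs in the closing round. This maintains the inductive assumption. ∎

### 4.2 Awake Complexity

**Lemma 3** (after [8]). *A call of Prune($\ell$) lasts $O(\ell^3)$ rounds. Each participant $v$ has $O(1)$ planned awake rounds in expectation, and is still live afterwards with probability at most $1/2$.*

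*Proof.* Phases $i,\dots,0$ last $O((i+1)^3)$ rounds in total. The first mark of $v$ falls in phase $i$ with probability at most $32(i+1)^22^{-i}$. Since $\sum_i(i+1)^52^{-i}$ converges, the first two claims follow.

For the last claim, measure degrees and distances in the subgraph induced by the live participants. Let $\mathcal E_i$ be the event that, at the start of phase $i$, either $v$ is not live or all nodes within distance $i$ of $v$ have degree less than $2^i$. The event $\mathcal E_\ell$ always holds.

Condition on a history in which $\mathcal E_i$ holds and $v$ is live, with $i\ge1$. At most $2^{i^2}$ nodes $w$ lie within distance $i-1$ of $v$. Consider a step of phase $i$ in which such a $w$ is live and has degree at least $2^{i-1}$. Each neighbor $x$ of $w$ is the only marked node in $N(w)\cup N(x)$ with probability at least
$$2^{-i}(1-2^{-i})^{2^{i+1}}\ge 2^{-i}/16,$$
and in that case $x$ joins. These events are disjoint, so $w$ ceases to be live with probability at least $1/32$.

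It follows that $\mathcal E_{i-1}$ fails with probability at most $2^{i^2}e^{-(i+1)^2}\le2^{-2i-1}$. Summing over $i\ge1$, the event $\mathcal E_0$ fails with probability at most $1/6$. If $\mathcal E_0$ holds and $v$ is live, then $v$ is isolated and joins. ∎

Lemma 3 gives $t_j=O(\ell_j^4)$. Since $\log\ell_j=\Theta(2^j\log(1/\rho))$, we have
$$t_0=O(1/\rho),\qquad \tau(t_j)=O(2^j),\qquad 2^j=O(\tau(\ell_{j-1}))\ \text{ for } j\ge1. \tag{1}$$

**Lemma 4.** *In DriftingMIS($\lambda$), every node $v$ is awake for $O(\tau(\min\{\lambda,\log\Delta\}))$ rounds in expectation. If $\deg(v)<2^\lambda$, then $v$ is live at the end with probability at most $2^{-\lambda}$.*

*Proof.* The second claim follows by applying Lemma 3 to the $\ell_{j^*}\ge\lambda$ calls of the last epoch.

For the first claim, timekeeping costs $\mathrm E[Z_v]\le2$. Let $J$ be the first epoch in which $v$ is eligible, or $j^*$ if there is none. If $J\ge1$, then $\ell_{J-1}\le\min\{\lambda,\log\deg(v)\}$. By (1), it suffices to bound the remaining cost by $O(2^J)$.

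In each epoch before $J$, node $v$ has one wait and one planned awake round. In epoch $J$ it takes part in at most two calls in expectation, so it has $O(1)$ expected waits and planned awake rounds. There are three cases for the cost up to round $t_J$.

- If $J=0$, Lemma 1 bounds it by $O(\tau(t_0)+\rho t_0)=O(1)$.
- If $J\ge1$ and $H_v\ge t_J$, it is $\sum_{j\le J}O(\tau(t_j))=O(2^J)$.
- If $J\ge1$ and $H_v<t_J$, it is at most $t_J$. Since $\deg(v)\ge2^{\sqrt{\ell_J}}$, this case has probability at most $\exp(-2^{\sqrt{\ell_J}}/t_J^2)$. As $t_J=O(\ell_J^4)$, it contributes $O(1)$.

Finally, $v$ enters an epoch $j>J$ with probability at most $2^{-\ell_{j-1}}$. It then pays at most $t_j=O(\ell_{j-1}^8)$. These contributions sum to $O(1)$. ∎

To finish the computation we use [8, Theorem 1.1]. It gives a Congest MIS algorithm for exact alarms which, on any $n$-node graph and whp, takes $O(\log n)$ rounds and $O(n)$ awake rounds in total. The only global parameter that algorithm uses is $n$.

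**Theorem 1.** *Under adversarial drift $\rho\in(0,1/2]$, there is a Congest algorithm that computes an MIS whp and has*

- *$O(\tau(\log\Delta))$ node-averaged awake complexity (in expectation), and*
- *$O(\log n)$ round complexity (always).*

*Proof.* We may assume $\rho\ge1/\log n$. For smaller drift, use the algorithm for $\rho=1/\log n$, whose bound is $O(1)$.

Run DriftingMIS with $\lambda=(\log n)^{1/8}$. Then $\ell_{j^*}\le\max\{\ell_0,\lambda^2\}$, so $t_{j^*}=O(\log n)$. The live nodes next run the algorithm of [8], cut off at its $O(\log n)$ time bound, using Wait for its naps. Formally, its input is the $n$-node graph in which all other nodes have been made isolated. Let $T=O(\log n)$ be the last round. By Lemma 2 the result is an MIS whp, and Lemma 4 bounds the cost of the first part.

In the second part, a node of degree less than $2^\lambda$ costs at most $2^{-\lambda}T=O(1)$ in expectation. A node $v$ of larger degree has $H_v<T$ with probability at most $\exp(-2^\lambda/T^2)$, so this case also contributes $O(1)$. Otherwise each of its planned awake rounds costs $O(\tau(T))=O(\tau(\lambda))$. Such a node exists only if $\lambda\le\log\Delta$. The expected total number of planned awake rounds is $O(n)$, which completes the proof. ∎

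### 4.3 Improving the Dependence on $n$

We now allow large messages.

**Theorem 2.** *Under adversarial drift $\rho\in(0,1/2]$, there is a Local algorithm that computes an MIS whp and has*

- *$O(\tau(M))$ node-averaged awake complexity (in expectation), and*
- *$O(\log^2n)$ round complexity (always).*

As before, we may assume $\rho\ge1/\log\log n$. Put $q=(\log n)^{-9}$ and $p=(\log n)^{-2}$. In round 1 each node independently joins sets $K$, $S$, and $S'$ with probabilities $q$, $p$, and $p$. Members of these sets are *helpers*. They stay awake to the end and continually broadcast their state and the round number.

Run DriftingMIS with $\lambda=11\log\log n$ and $T=t_{j^*}=(\log\log n)^{O(1)}$. Let $U$ be the set of remaining live nodes that have a neighbor in $K$. The other live nodes form a set $X_0$ and stay awake from now on.

In $O(1)$ further rounds, each $v\in U$ chooses its smallest-ID neighbor in $K$ as its *keeper* $\kappa(v)$. It sends the keeper a list of its neighbors in $U$ and of their keepers.

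The *backbone* is $G[K\cup S]$. Put $\sigma=2\lceil\log n\rceil$. An edge $xy$ of $G[U]$ is *far* if $\kappa(x)$ and $\kappa(y)$ are at distance more than $3\sigma$ in the backbone. Let $F$ be the graph of far edges on $U$.

Let $L=\Theta(\log^2n)$ be sufficiently large. Stage $i$ occupies rounds $[2^iL,2^{i+1}L)$. To *check in* during stage $i$, a node aims its alarm at round $2^iL$. It wakes at most $2^{i-1}L$ rounds late, learns the time from its keeper, and stays awake for $O(1)$ rounds. The stages are as follows.

1. Keepers flood the backbone for $3\sigma$ rounds and so learn which of their clients' edges are far. The nodes of $U\cap S'$ obtain this information and compute a maximal matching of $F[U\cap S']$. Let $I$ be the set of its unmatched nodes.
2. Every node of $U$ checks in, and learns its far edges and its neighbors in $I$. The nodes of $X_1=N_F(I)$ stay awake from then on.
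3. Every node of $U\setminus X_1$ checks in and hears its neighbors in $X_1$. Those with an $F$-neighbor outside $X_1$ form $X_2$ and stay awake from then on. Put $X=X_0\cup X_1\cup X_2$.
4. The nodes of $X$ identify themselves to the keepers. The graph $G[U\setminus X]$ has no far edge. The keepers simulate Luby's algorithm on it, using $3\sigma$ backbone rounds per simulated round.
5. Every node of $U\setminus X$ checks in, collects its output, and tells its neighbors in $X$.
6. The nodes of $X$ that are still live run Luby's algorithm.

Luby's algorithm takes $O(\log n)$ rounds whp, and on a line graph it supplies the matching for stage 1. So whp every stage finishes in time and the result is an MIS. It remains to show that $X$ is small. Put
$$m=\lceil2qn\rceil,\qquad \mu=\lceil5m\ln n/p^2\rceil=O(n/\log^4n).$$

**Lemma 5.** *Whp, $F$ has no matching with $\mu$ edges.*

*Proof.* Whp $|K|\le m$. Fix such a $K$, together with $U$ and $\kappa$; these are independent of $S$. A set $Q$ of edges of $G[U]$ defines a graph $\kappa(Q)$ on $K$, with an edge $\kappa(x)\kappa(y)$ for each $xy\in Q$. Say that $Q$ *spans* an edge of $G[U]$ if the keepers of its ends are within distance $\sigma$ in $\kappa(Q)$.

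Suppose the edges not spanned by a fixed $Q$ contain a matching of size $\mu$. Then $Q$ spans all of $G[U\cap S]$ with probability at most $(1-p^2)^\mu\le n^{-5m}$. There are at most $n^{4m}$ sets with $|Q|\le2m$. So whp, no such set both spans $G[U\cap S]$ and leaves a matching of size $\mu$ unspanned.

Now scan the edges of $G[U\cap S]$, adding to an initially empty $Q$ each edge not yet spanned. The graph $\kappa(Q)$ is simple and has no cycle of length at most $\sigma$. Every graph with at most $n$ nodes and minimum degree at least 3 has such a cycle. Hence $\kappa(Q)$ is 2-degenerate, and $|Q|\le2m$.

Each edge of $\kappa(Q)$ corresponds to a backbone walk $\kappa(x),x,y,\kappa(y)$. So $Q$ spans no far edge, and the lemma follows. ∎

**Lemma 6.** *Whp, $|X_1|+|X_2|=O(n/\log^2n)$.*

*Proof.* Fix $F$ as in Lemma 5; it is independent of $S'$. It has a vertex cover $C$ with $|C|<2\mu$. Let $Y\subseteq C$ satisfy $|N_F(Y)|\ge16\mu/p$. By a Chernoff bound, $|N_F(Y)\cap S'|\le2\mu$ has probability at most $e^{-2\mu}$. There are at most $2^{2\mu}$ sets $Y$. Hence whp, for all $Y\subseteq C$,
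$$|N_F(Y)\cap S'|\le2\mu\quad\Longrightarrow\quad|N_F(Y)|<16\mu/p.$$
Fewer than $2\mu$ nodes are matched in stage 1. The premise therefore holds whenever $N_F(Y)$ is disjoint from $I$.

This is the case for $Y_1=C\cap I$, since $I$ is independent in $F$. It is also the case for $Y_2=C\setminus X_1$, by the definition of $X_1$. Because $C$ covers $F$, we have $X_i\subseteq C\cup N_F(Y_i)$ for $i=1,2$. Thus $|X_i|\le2\mu+16\mu/p=O(n/\log^2n)$. ∎

*Proof of Theorem 2.* By Lemma 4, DriftingMIS costs $O(\tau(M))$ per node. A node of degree less than $\log^{11}n$ lies in $X_0$ with probability at most $(\log n)^{-11}$, again by Lemma 4. Any other node lacks a neighbor in $K$ with probability at most $\exp(-\log^2n)$.

Together with Lemma 6, this shows that the helpers and $X$ contain $O(n/\log^2n)$ nodes in expectation. Each of them is awake for $O(\log^2n)$ rounds. Every other node is awake for $O(1)$ rounds after DriftingMIS. ∎

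## 5 A Matching Lower Bound

**Theorem 3.** *Consider benign drift $\rho\in(0,1/2]$ in the Local model. Suppose an algorithm outputs an MIS with probability at least $0.99$ on every $n$-node graph of maximum degree at most $\Delta$. Then its expected node-averaged awake complexity on some such graph is $\Omega(\tau(M))$. This holds for any round complexity, even if nodes know $\Delta$.*

Fix such an algorithm. The *label* of a node consists of its ID, its port numbering, its coins, and a hidden sequence of independent uniform numbers $\xi_1,\xi_2,\ldots\in[0,1)$. If its $j$-th alarm is set to $s$, the lateness is $\lfloor\xi_j(\lfloor\rho s\rfloor+1)\rfloor$.

A labeled graph determines an execution. What a node does through round $t$ depends only on the labeled ball of radius $t$ around it, including the degrees of the nodes in that ball.

We will also run the algorithm on auxiliary trees, with the same parameters $n$ and $\Delta$, extending its rules arbitrarily where needed. To *cut* an edge is to drop all messages on it.

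### 5.1 Late meetings are expensive

Let $P$ be a set of nodes in a graph, and let $x\in P$ be incident to every edge leaving $P$. Let $\Gamma$ be the set of neighbors of $x$ outside $P$. A *contact* is a round in which $x$ and some node of $\Gamma$ are both awake. It is *$(b,b')$-cheap* if, up to and including that round, $x$ has been awake at most $b$ times and the nodes of $\Gamma$ at most $b'$ times in total. Put $\gamma=6/\sqrt\rho$.

**Lemma 7 (Silence Lemma).** *Let $\theta$ be uniform on $\Lambda$ consecutive integers, all at least 2, and independent of the execution. For all positive integers $b,b',W$,*
$$\Pr[\text{there is a }(b,b')\text{-cheap contact in some round}\ge\theta]\le\frac{3bW}{\rho\Lambda}+\frac{b'\gamma^b}{\sqrt W}.$$

The proof needs the following lemma, which limits how well a node can aim at a given round.

**Lemma 8.** *Let $T_1,T_2,\dots$ be successive awake rounds of a node, with value $\infty$ after termination. Suppose $T_1$ is uniform on at least $W$ consecutive integers. Suppose also that each later lateness is uniform given the past and the alarm setting. Then, for every fixed round $t$,*
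$$\Pr[t\in\{T_1,\dots,T_b\}]\le\gamma^b/\sqrt W.$$

*Proof.* Define $\varphi(y)=(t-y+1)^{-1/2}$ for $y\le t$, and $\varphi(y)=0$ otherwise. The average of $\varphi$ over any $w$ consecutive integers is at most $\frac1w\sum_{i=1}^wi^{-1/2}\le2/\sqrt w$. In particular $\mathrm E[\varphi(T_1)]\le2/\sqrt W$.

If $T_j\ge t$, or the node terminates in round $T_j$, then $\varphi(T_{j+1})=0$. Otherwise condition on the past and on the next setting $s$. Let $r=t-T_j+1\ge2$.

- If $s<r/8$, then $t-T_{j+1}+1\ge r-1-2s\ge r/4$. So $\varphi(T_{j+1})\le2\varphi(T_j)$.
- If $s\ge r/8$, then $T_{j+1}$ is uniform on more than $\rho r/8$ consecutive integers. So the conditional mean of $\varphi(T_{j+1})$ is at most $\sqrt{32/\rho}\,\varphi(T_j)$.

Thus $\Pr[T_j=t]\le\mathrm E[\varphi(T_j)]\le2\gamma^{j-1}/\sqrt W$. Sum over $j\le b$ and use $\gamma\ge3$. ∎

*Proof of Lemma 7.* Fix all IDs, ports, and coins. Condition on $\theta$ and on the history before round $\theta$, and assume that $x$ has not terminated. This conditioning fixes the lateness of completed naps and gives lower bounds on the lateness of pending naps. The hidden numbers therefore remain independent.

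Let $s$ be the last setting of $x$, and let $T_1$ be its first awake round at or after $\theta$. The setting allows a window of $\lfloor\rho s\rfloor+1$ waking rounds. The round $T_1$ is uniform on the part of this window at or after $\theta$. Call the history *narrow* if that part has fewer than $W$ rounds.

In a narrow history, either that part begins at $\theta$, or it is the whole window and $s<W/\rho$. In both cases $T_1<\theta+2W/\rho$. If a cheap contact follows, then one of the first $b$ awake rounds of $x$ lies in $[\theta,\theta+2W/\rho)$. In any fixed execution, at most $3bW/\rho$ values of $\theta$ have this property. So the unconditional probability of a narrow history followed by a cheap contact is at most $3bW/(\rho\Lambda)$.

Now suppose the history is not narrow. Consider the execution in which all edges leaving $P$ are cut from round $\theta$ on. It has the same awake nodes as the true execution up to and including the first contact at or after $\theta$. If any contact at or after $\theta$ is cheap, then so is this first one.

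In the cut execution, the two sides evolve independently. Fix the hidden numbers of all nodes other than $x$. This fixes the first $b'$ rounds at or after $\theta$ in which some node of $\Gamma$ is awake. A cheap first contact must occur in one of these rounds, and in one of the next $b$ awake rounds of $x$. By Lemma 8 this has probability at most $b'\gamma^b/\sqrt W$. ∎

### 5.2 The hard graph

Every node is awake in round 1, so Theorem 3 is trivial for bounded $M$. Assume that $M$ is large. Below, $o(1)$ refers to $M\to\infty$, uniformly in the other parameters. Put
$$k=\lfloor\sqrt M\rfloor,\qquad \beta=k^4,\qquad d_i=\beta^{k+1-i}\quad(0\le i\le k),$$
$$D=1+\sum_{i=0}^kd_i,\qquad \Delta_0=2\beta^{k+2},\qquad h=k+\Delta_0^4.$$
Since $\log\Delta_0=O(k\log k)=o(M)$, we have
$$\Delta_0\le\Delta\qquad\text{and}\qquad\Delta_0^{h+2}=n^{o(1)}. \tag{2}$$

Let $N$ be the largest even integer with $(3k+1)N\le n$. Form $3k+1$ *blocks* of $N$ nodes, and leave the remaining nodes isolated. The blocks are $B_0,\dots,B_k$, together with $k$ *free* blocks and $k$ *crowded* blocks.

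Nodes of $B_i$ have *level* $i$. Nodes of free and crowded blocks are *top* nodes and have level $k+1$. There are at least $n/2$ top nodes. Add the following independent, uniformly random perfect matchings.

1. For each $i\le k-1$, add $d_i$ matchings between $B_i$ and each block of level at least $i+2$.
2. Add $d_k$ matchings between $B_k$ and each free block. Add $d_k$ matchings inside each crowded block.
3. Add one matching on the set of all top nodes. Its edges join *partners*.
4. Add $g_j$ matchings inside each $B_j$. Here $g_0=\beta d_0$, and for $j\ge1$ we choose $g_j$ so that the nodes of $B_j$ have degree $D$.

A node of $B_j$ has $\sum_{i\le j-2}d_i$ edges to lower levels and at most $3kd_j$ edges to higher levels. So for $j\ge1$ the last step is possible, with
$$g_j\ge d_{j-1}-3kd_j\ge\beta d_j/2.$$
Top nodes also have degree $D$, and all degrees are at most $\Delta_0$.

Merge parallel edges to obtain a simple graph $G$. Assign the IDs $1,\dots,n$ and the port numbers uniformly at random.

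**Lemma 9.** *With probability $1-o(1)$, every independent set $I$ of $G$ has the following two properties. It contains at most a $1/k^2$ fraction of the crowded nodes. At most a $(k+1)/k^2$ fraction of the top nodes have a neighbor in $I\cap(B_0\cup\dots\cup B_k)$.*

*Proof.* Put $\alpha=1/(k^2d_j)$ for $B_j$, and $\alpha=1/k^2$ for a crowded block. If the block has $g$ internal matchings, then $g\alpha\ge k^2/2$ and $\ln(1/\alpha)=O(k\log k)$. Let $z=\lceil\alpha N\rceil$. By (2), $z-1\ge\alpha N/2$.

Fix $z$ nodes of the block, and expose their mates in one matching, one node at a time. If the first $i$ are matched outside the set, the next is matched inside it with probability at least $(z-1-i)/N$. So the set contains no edge of this matching with probability at most $\exp(-z(z-1)/(2N))$. The block therefore has an independent set of size $z$ with probability at most
$$(e/\alpha)^z\exp(-zg\alpha/4)\le\exp(-\Omega(k^2)).$$

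Take a union bound over the blocks. The first property is then immediate. For the second, each node of $B_j$ has at most $d_j$ neighbors in any top block. Hence $I\cap B_j$ has at most $N/k^2$ neighbors there. ∎

Choose a uniformly random top node $u$, and let $v$ be its partner. Explore $G$ breadth-first from the edge $uv$ to depth $h+1$, revealing matching edges one at a time.

Let $\mathcal T$ be the labeled tree produced by the following idealization of this process. Every revealed edge leads to a new node. The nodes $u$ and $v$, and every newly found partner, receive independent uniform top blocks. IDs are independent and uniform in $\{1,\dots,n\}$.

By (2), the exploration meets $n^{o(1)}$ nodes, while $N=n^{1-o(1)}$. Each step of the true process thus differs from the idealized one with probability at most $n^{-1+o(1)}$. We can therefore couple $G$ and $\mathcal T$ so that, with probability $1-o(1)$, they agree through depth $h$, including blocks, degrees, and labels.

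Deleting $uv$ splits $\mathcal T$ into independent, identically distributed trees $Y_u$ and $Y_v$. Let $\pi(Y_v)$ be the part of $Y_v$ of depth at most $k$, with degrees and labels but without block names.

**Lemma 10.** *$\pi(Y_v)$ is independent of whether $v$ is free or crowded.*

*Proof.* Write $c_r(y)=\min\{\operatorname{level}(y),r\}$. We first claim that, for $1\le r\le k+1$, the value $c_r(y)$ determines the multiset of $c_{r-1}$-values of the neighbors of $y$. If $c_r(y)<r$, it identifies the block of $y$, and the claim follows from the construction. Otherwise $y$ has degree $D$ and exactly $d_i$ neighbors of level $i$ for each $i\le r-2$. All its other neighbors have level at least $r-1$.

Next, the shape of the first $r$ generations below $y$ is determined by $c_r(y)$ and the $c_{r-1}$-value of its parent. Indeed, by the claim these two values determine the $c_{r-1}$-values of the children. This settles $r=1$. For $r\ge2$ they also determine $c_{r-2}(y)$, so induction applies to each child.

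Take $r=k+1$ and $y=v$, regarding $u$ as the parent. The shape of $Y_v$ through depth $k+1$ is then the same in every outcome. Given this shape, the labels in $\pi(Y_v)$ are drawn independently of the blocks. ∎

### 5.3 Proof of Theorem 3

Let $a\ge1$ bound the expected node-averaged awake complexity on all admissible inputs. Put $b=\lceil200a\rceil$, and suppose for a contradiction that
$$\gamma^b\le k^{1/10}. \tag{3}$$
Then also $b\le k^{1/10}$ and $1/\rho\le k^{1/10}$.

Independently of everything else, choose $\theta_1$ uniformly from $\{2,\dots,k\}$ and $\theta_2$ uniformly from $\{k+1,\dots,h\}$. The *silenced execution* runs the algorithm on $\mathcal T$ with two changes. The edge $uv$ is cut from round $\theta_1$ on. All edges at $u$ and $v$ are cut from round $\theta_2$ on.

**Silencing rarely changes the outputs.** Consider the following bad events.

1. *The output on $G$ is not an MIS.* This has probability at most $0.01$.
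2. *On $G$, some $x\in\{u,v\}$ has $A_x>b$ or $\sum_{w\in N(x)}A_w>\Delta_0b$.* Each of $u$ and $v$ is a uniform top node, so the two expectations are at most $2a$ and $2a\Delta_0$. By Markov's inequality the probability is at most $0.04$.
3. *The coupling of $G$ and $\mathcal T$ fails.* This has probability $o(1)$.
4. *On $G$, some $x\in\{u,v\}$ has a $(b,\Delta_0b)$-cheap contact with a neighbor at or after round $\theta_2$.* Apply Lemma 7 with $P=\{x\}$, $\Lambda=\Delta_0^4$, and $W=\Delta_0^3$. The probability is $O(k^{1/5}/\sqrt{\Delta_0})=o(1)$.
5. *In the uncut execution on $\mathcal T$, the nodes $u$ and $v$ have a $(b,b)$-cheap contact at or after round $\theta_1$.* Apply Lemma 7 with $P=Y_v$, $\Lambda=k-1$, and $W=\lceil\sqrt k\rceil$. The probability is $O(k^{1/5-1/2}+k^{1/5-1/4})=o(1)$.

Suppose that none of these occurs. Through round $h$, the nodes $u$ and $v$ behave on the uncut tree as they do on $G$. Any contact between them in rounds $\theta_1,\dots,h$ would be cheap, so there is none. Hence they also behave in this way in the silenced execution before round $\theta_2$.

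From round $\theta_2$ on, they hear nothing in the silenced execution. They hear nothing on $G$ either, since any contact there would be cheap. So both nodes give the same outputs in the silenced execution as on $G$.

**The silenced outputs cannot be right.** Let $\mathrm{In}(x)$ be the event that $x$ joins the MIS in the silenced execution. Partners are adjacent, so
$$\Pr[\mathrm{In}(u)\text{ and }\mathrm{In}(v)]\le0.05+o(1). \tag{4}$$

The neighbors of a free node are its partner and nodes of $B_0\cup\dots\cup B_k$. Given $G$ and the execution on it, each of $u$ and $v$ is still a uniform top node. By Lemma 9, the probability that the output on $G$ is an MIS, $u$ is free, $v$ is crowded, and $u$ has a neighbor in that MIS is $o(1)$. Hence
$$\Pr[u\text{ free},\ v\text{ crowded},\ \text{not }\mathrm{In}(u)]\le0.05+o(1). \tag{5}$$

In the silenced execution, $Y_u$ hears from $v$ only before round $\theta_1\le k$. Thus $\mathrm{In}(u)$ is determined by $\theta_1$, $\theta_2$, $Y_u$, and $\pi(Y_v)$. By Lemma 10, these are jointly independent of whether $v$ is free or crowded. The two kinds are equally likely, so (5) gives
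$$\Pr[u\text{ free},\ v\text{ free},\ \text{not }\mathrm{In}(u)]\le0.05+o(1).$$
By symmetry the same bound holds with $\mathrm{In}(v)$ in place of $\mathrm{In}(u)$. Adding these two bounds to (4), we obtain
$$\tfrac14=\Pr[u\text{ and }v\text{ are free in }\mathcal T]\le0.15+o(1),$$
a contradiction.

So (3) is false, and $b>\log k/(10\log\gamma)$. We have $b\le201a$, $\log\gamma\le4\log(1/\rho)$, and $\log k=\Theta(\log M)$. Together with $a\ge1$, this gives $a=\Omega(\tau(M))$. ∎

## 6 Conclusion

The constant node-averaged awake complexity of MIS depends on accurate alarms. In the Local model, any fixed drift raises it to $\Theta(\log\log\log n)$, and drift $(\log\log n)^{-\Omega(1)}$ is necessary and sufficient to keep it constant on general graphs.

Two questions remain. For fixed drift in the Congest model, we know only that the complexity lies between $\Omega(\log\log\log n)$ and $O(\log\log n)$. Also, our lower bound uses a fresh error in every nap. It does not cover clocks with unknown but constant rates, which nodes could try to calibrate.
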